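# A Short Proof of the CLT for m-out-of-n Bootstrap Estimators of Studentized Quantiles

Claude

*Autonomous unpublished manuscript*

## Abstract

The m-out-of-n bootstrap attaches a standard error to a sample quantile without a separate density estimate. The main theorem of Banerjee and Chakrabarty (2025) states that, if the data have a finite moment of some positive order, the bootstrap variance is strongly consistent and the Studentized bootstrap quantile is asymptotically normal. The established proof strategy combines a bootstrap central limit theorem with tail estimates on three ranges, using Bahadur's oscillation lemma and exponential inequalities.

This paper obtains both conclusions from one mean-square approximation. The proof needs a moment bound for the beta distribution and the observation that a quantile is controlled by a geometric mean. It uses no empirical process estimate and no exponential inequality, and it covers all resample sizes $m\le n$ tending to infinity on a single event of probability one. We also show that the moment condition is necessary for the variance to be consistent along all such sizes.

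## 1 Introduction

The variance of the sample median was among the first problems to which Efron (1979) applied the bootstrap. Resampling only $m$ of the $n$ observations lowers the cost and repairs several known failures of the method (Bickel, Götze and van Zwet, 1997).

We begin with some notation. Let $X_1,X_2,\dots$ be i.i.d. with $p$-th quantile $\mu$ and a density $f$ near $\mu$. Write $\hat\mu_n$ for the sample quantile and $\hat\mu_m^{(boot)}$ for the quantile of a resample of size $m$. The object of study is
$$S=\sqrt m\,\bigl(\hat\mu_m^{(boot)}-\hat\mu_n\bigr).$$
Theorem 1 of Banerjee and Chakrabarty (2025) assumes $\mathbb E|X_1|^\alpha<\infty$ for some $\alpha>0$, $m\to\infty$ and $m=o(n)$. It asserts that the conditional variance of $S$ tends almost surely to $p(1-p)/f^2(\mu)$, and that $S$ divided by its conditional standard deviation is asymptotically standard normal.

The statement is delicate at both ends of the range of $m$. If $m$ is nearly as large as $n$, the almost sure error $\sqrt{\log\log n/n}$ of the empirical distribution is not negligible on the scale $m^{-1/2}$. If $m$ grows slowly, the sample extremes can exceed every power of $m$. Our contributions are as follows.

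- **A moment computation in place of oscillation bounds.** The bootstrap quantile is an order statistic whose rank is independent of the data. We therefore need to control only one increment of the uniform order statistics. Given the rank, that increment is a beta variable up to sign.
- **A product bound in place of tail estimates.** A fixed fraction of the resample is at least as large in modulus as its quantile. The quantile is thus dominated by a product of conditionally independent factors.
- **A stronger conclusion.** Theorem 1 drops the restriction $m=o(n)$, and its null set does not depend on how $m$ is chosen.

Section 2 reviews earlier proofs and credits the ideas we borrow. Section 3 fixes the model, Section 4 states the results, Section 5 gives two applications, and Section 6 concludes. The complete proof of Theorem 1 is in Appendix A.

## 2 Background and Related Research

For $m=n$, the bootstrap limit law of a quantile goes back to Bickel and Freedman (1981) and Singh (1981). Convergence of the variance is a further problem. Ghosh, Parr, Singh and Babu (1984) showed that it can fail, and proved it almost surely under a finite $\alpha$-th moment. Babu (1986) weakened this to a logarithmic moment.

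The argument of Ghosh et al. is the closest predecessor of ours, and the simplest earlier proof of strong consistency that we know. It takes the bootstrap CLT as an input and proves uniform integrability by bounding the conditional probability of $\{|S|>t\}$ on three ranges:

1. for moderate $t$, by the oscillation lemma of Bahadur (1966), an almost sure rate for $\hat\mu_n$, and a fourth moment;
2. for large $t$, by an exponential inequality;
3. for the remaining $t$, by a bound on the sample extremes.

Banerjee and Chakrabarty (2025) follow this plan for $m=o(n)$. Two steps of their written proof need repair. The stated almost sure bound $|\hat\mu_n-\mu|\le(n\log n)^{-1/2}$ is incompatible with the CLT for $\hat\mu_n$. Also, their third range starts at $m^{1/2+1/\alpha}$, whereas the bound on the extremes gives $m^{1/2}n^{1/\alpha}$. Neither step has a counterpart below.

Hall and Martin (1988) and Cheung and Lee (2005) obtain rates in probability for the variance, assuming a smoother density. Sakov and Bickel (2000) give an Edgeworth expansion for the m-out-of-n median. Kato (2011) proves convergence in probability of bootstrap moments of M-estimators by empirical process methods.

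Several of our ingredients are known. The data-independent rank underlies the exact formulas of Maritz and Jarrett (1978) and Efron (1979), and Schultzberg and Ankargren (2022) use it computationally. Hall and Martin (1988) already study the variance through the quantile transform and spacings. Our integration by parts is the Stein identity of the beta law (see Döbler, 2015); related moment recursions appear in Skorski (2021) and Hung (2026). The link between a finite $\alpha$-th moment and moments of central order statistics is classical (Bickel, 1967). What we add is the way these are combined: a summable moment bound at the random rank, together with the product bound.

**Question.** Can the almost sure theorem be proved, for the whole range of $m$, without any uniform control of the empirical distribution? We show that it can.

## 3 Problem Statement

A subscript $n$ on $\mathbb P$, $\mathbb E$ or $\mathrm{Var}$ indicates conditioning on the data, and $\|Y\|_q=(\mathbb E_n|Y|^q)^{1/q}$. The order statistics of the first $n$ observations are $X_{(1)}\le\dots\le X_{(n)}$, and $\Phi$ is the standard normal distribution function.

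**Data-generating process.** Fix $p\in(0,1)$. Throughout, $X_1,X_2,\dots$ are i.i.d. with distribution function $F$, where $F(\mu)=p$ and $F$ has a positive continuous derivative $f$ near $\mu$. This is the standing model of Banerjee and Chakrabarty. It implies the other two local hypotheses of their theorem, that the quantile is unique and that $F$ is Lipschitz near it.

Let $\bar F$ be the empirical distribution function of $X_1,\dots,X_n$. For $m\le n$, let $X_1^*,\dots,X_m^*$ be conditionally i.i.d. from $\bar F$. The $p$-th quantiles of the sample and the resample are
$$\hat\mu_n=X_{(r)},\quad r=\lceil np\rceil,\qquad\qquad \hat\mu_m^{(boot)}=X^*_{(k)},\quad k=\lceil mp\rceil .$$

**Studentization.** With $S=\sqrt m(\hat\mu_m^{(boot)}-\hat\mu_n)$, put
$$\bigl(\hat\sigma_m^{(boot)}\bigr)^2=\mathrm{Var}_n(S),\qquad T_m^{(boot)}=\frac{S}{\hat\sigma_m^{(boot)}},\qquad \sigma^2=\frac{p(1-p)}{f^2(\mu)}.$$
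Set $T_m^{(boot)}=0$ if the denominator vanishes.

### 3.1 Goals

We look for a random variable $Z$, independent of the data, with two properties.

1. **A normal limit.** $Z$ converges in law to $\mathcal N(0,p(1-p))$, together with its first two moments.
2. **Mean-square approximation.** $\|S-Z/f(\mu)\|_2\to0$ almost surely.

Together these give both the variance limit and the CLT.

## 4 Theoretical Results

A limit "as $m\to\infty$" is taken uniformly over $n\ge m$. Equivalently, it holds along every sequence of pairs $m\le n$ with $m\to\infty$. This includes every sequence with $m\to\infty$ and $m=o(n)$.

**Theorem 1.** *Suppose $\mathbb E|X_1|^\alpha<\infty$ for some $\alpha>0$. Then with probability one, as $m\to\infty$,*
$$\bigl(\hat\sigma_m^{(boot)}\bigr)^2\longrightarrow\frac{p(1-p)}{f^2(\mu)}\qquad\text{and}\qquad \sup_t\Bigl|\mathbb P_n\bigl(T_m^{(boot)}\le t\bigr)-\Phi(t)\Bigr|\longrightarrow0 .$$
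*In particular, $T_m^{(boot)}\xrightarrow{d}\mathcal N(0,1)$ unconditionally as well.*

**Sketch of proof.** Write $X_i=Q(U_i)$, where $Q$ is the quantile function and the $U_i$ are uniform.

**Step I.** We have $\hat\mu_m^{(boot)}=X_{(J)}$ for a rank $J$ independent of the data. Its standardized version $Z$ is asymptotically normal.

**Step II.** The increment $W=\sqrt m(U_{(J)}-U_{(r)})$ satisfies $\mathbb E(W-Z)^{10}=O(n^{-5/2})$. This is summable over all pairs $m\le n$.

**Step III.** The product bound and Jensen's inequality keep $\|\hat\mu_m^{(boot)}\|_{10}$ bounded.

**Step IV.** The mean value theorem for $Q$ then gives $\|S-Z/f(\mu)\|_2\to0$. Appendix A has the details.

**Remark.** The closed formula for the variance in Banerjee and Chakrabarty uses $\mathbb E_nS^2$ in place of $\mathrm{Var}_n(S)$, and the ranks $\lfloor mp\rfloor+1$ and $\lfloor np\rfloor+1$. Our proof covers these conventions too. It shows that $\mathbb E_nS\to0$, and it needs only that $k-mp$ and $r-np$ lie in $[0,1]$.

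### 4.1 Importance of the Moment Condition

Banerjee and Chakrabarty give a heavy-tailed counterexample with $m$ fixed, and leave open whether their moment condition is necessary. It is necessary if the variance is to converge for every admissible $m$.

**Proposition 1.** *Suppose $\mathbb E|X_1|^\alpha=\infty$ for every $\alpha>0$. Then there is a deterministic sequence $m_n\to\infty$ with $m_n\le\sqrt n$ such that $\hat\sigma_{m_n}^{(boot)}\to\infty$ almost surely.*

The proof is in Appendix B. Theorem 1 does not depend on it.

## 5 Applications

Both corollaries are proved in Appendix C.

**Data-driven resample sizes.** In practice $m$ is often selected from the sample (Bickel and Sakov, 2008). Theorem 1 allows this because it has a single null set.

**Corollary 1.** *Under the hypothesis of Theorem 1, let $\hat m_n\in\{1,\dots,n\}$ be a measurable function of $X_1,\dots,X_n$ with $\hat m_n\to\infty$ almost surely. Then*
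$$\sqrt n\,(\hat\mu_n-\mu)\big/\hat\sigma_{\hat m_n}^{(boot)}\xrightarrow{d}\mathcal N(0,1).$$

**Logarithmic moments.** If $m$ grows like a power of $n$, the product bound tolerates much heavier tails.

**Corollary 2.** *Let $\gamma\ge1$ and $\kappa>0$, and suppose only that $\mathbb E[\log(1+|X_1|)]^\gamma<\infty$. Then the conclusions of Theorem 1 hold over the range $\kappa n^{1/\gamma}\le m\le n$.*

For $\gamma=1$ and $m=n$, the variance statement is due to Babu (1986).

## 6 Conclusion

Variance consistency and the Studentized CLT both follow from one fact: in mean square, the bootstrap quantile is asymptotically a linear function of its own rank. Proving this takes a beta moment bound near the quantile and a product bound away from it.

**Limitations and outlook.** We treat Theorem 1 of Banerjee and Chakrabarty, and make no claim about their Edgeworth expansion or their Markov chain results. Step II uses the exact law of uniform spacings, so dependent data would need a substitute for it. The other steps use the independence of the data only through the strong law of large numbers.

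## A Proof of Theorem 1

We use one lemma, proved in Section A.1.

**Lemma 2.** *Let $U_{(1)}\le\dots\le U_{(n)}$ be the order statistics of $n$ independent uniform variables on $(0,1)$, and let $U_{(0)}=0$. For $0\le i,j\le n$,*
$$\mathbb E\Bigl(U_{(j)}-U_{(i)}-\frac{j-i}{n+1}\Bigr)^{10}\le 5^{10}\,\frac{|j-i|^5}{(n+1)^{10}} .$$

**Step I (the random rank).** Let $Q(u)=\inf\{x:F(x)\ge u\}$, and let $U_1,U_2,\dots,V_1,V_2,\dots$ be independent and uniform on $(0,1)$. The theorem depends only on the law of the sequence $(X_i)$ and on the conditional law of each resample. We may therefore take
$$X_i=Q(U_i),\qquad X_i^*=X_{(\lceil nV_i\rceil)},$$
so that $\mathbb E_n$ is integration over the $V_i$. Let $B$ be the $k$-th smallest of $V_1,\dots,V_m$, and put $J=\lceil nB\rceil$. By monotonicity,
$$\hat\mu_n=Q(U_{(r)}),\qquad \hat\mu_m^{(boot)}=Q(U_{(J)}).$$
Define
$$Z=\sqrt m\,\frac{J-r}{n+1},\qquad W=\sqrt m\,\bigl(U_{(J)}-U_{(r)}\bigr).$$
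Then $J$ and $Z$ are independent of the $U_i$. We claim that
$$\|Z\|_{10}\le8,\qquad Z\xrightarrow{d}\mathcal N\bigl(0,p(1-p)\bigr)\quad\text{as }m\to\infty. \tag{A.1}$$

Since $|J-r-(n+1)(B-p)|\le2$, we have $|Z-\sqrt m(B-p)|\le2/\sqrt m$. Lemma 2 for $V_1,\dots,V_m$, with $i=0$ and $j=k$, gives $\sqrt m\,\|B-\frac k{m+1}\|_{10}\le5$. Also $\sqrt m\,|\frac k{m+1}-p|\le1$. Adding these three bounds gives $\|Z\|_{10}\le 8$.

Next, $\sqrt m(B-p)\le t$ exactly when at least $k$ of $V_1,\dots,V_m$ are at most $p+t/\sqrt m$. That count is binomial, with mean $k+t\sqrt m+O(1)$ and variance asymptotic to $mp(1-p)$. By Lindeberg's CLT the probability tends to $\Phi\bigl(t/\sqrt{p(1-p)}\bigr)$. This proves (A.1).

**Step II (the uniform increment).** Condition on $J$ and apply Lemma 2:
$$\mathbb E\bigl[(W-Z)^{10}\bigm| J\bigr]\le5^{10}\,\frac{m^5|J-r|^5}{(n+1)^{10}}=5^{10}\Bigl(\frac{\sqrt m\,|Z|}{n+1}\Bigr)^5\le\frac{5^{10}|Z|^5}{n^{5/2}} .$$
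By (A.1) and Tonelli's theorem,
$$\mathbb E\sum_{n\ge1}\sum_{m\le n}\|W-Z\|_{10}^{10}\le5^{10}\,8^5\sum_{n\ge1}n^{-3/2}<\infty .$$
Lemma 2 with $i=0$ and $j=r$ likewise gives $\mathbb E\sum_n\bigl(U_{(r)}-\frac r{n+1}\bigr)^{10}<\infty$. Both series converge almost surely, so their terms tend to zero. Thus, almost surely as $m\to\infty$,
$$\|W-Z\|_{10}\to0,\qquad U_{(r)}\to p. \tag{A.2}$$

**Step III (the product bound).** Put $\theta=\min(p,1-p)$. At least $k\ge\theta m$ resampled points are $\le\hat\mu_m^{(boot)}$, and at least $m-k+1\ge\theta m$ are $\ge\hat\mu_m^{(boot)}$. Whatever the sign of $\hat\mu_m^{(boot)}$, at least $\theta m$ points therefore satisfy $|X_i^*|\ge|\hat\mu_m^{(boot)}|$. Hence
$$\bigl|\hat\mu_m^{(boot)}\bigr|^{\theta m}\le\prod_{i=1}^m\bigl(1+|X_i^*|\bigr).$$
Raise this to the power $s=10/(\theta m)$ and use conditional independence:
$$\mathbb E_n\bigl|\hat\mu_m^{(boot)}\bigr|^{10}\le\Bigl(\frac1n\sum_{i=1}^n(1+|X_i|)^s\Bigr)^m. \tag{A.3}$$
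Once $m$ is large enough that $s\le\alpha$, Jensen's inequality bounds the right side by
$$\Bigl(\frac1n\sum_{i=1}^n(1+|X_i|)^\alpha\Bigr)^{10/(\alpha\theta)}.$$
By the strong law of large numbers, almost surely as $m\to\infty$,
$$\|\hat\mu_m^{(boot)}\|_{10}=O(1). \tag{A.4}$$

**Step IV (linearization).** Fix a realization of $(U_i)$ for which (A.2) and (A.4) hold. By the inverse function theorem, $Q$ is continuously differentiable near $p$, with $Q'(p)=c:=1/f(\mu)$. In particular $\hat\mu_n\to\mu$. Put
$$H=|\hat\mu_m^{(boot)}|+|\hat\mu_n|+c.$$
By (A.1), (A.2) and (A.4), both $\|H\|_{10}$ and $\|W\|_{10}$ are $O(1)$.

Given $\varepsilon>0$, choose $\delta>0$ with $|Q'-c|\le\varepsilon$ on $[p-2\delta,p+2\delta]$. Take $m$ so large that $|U_{(r)}-p|\le\delta$.

- If $|W|\le\delta\sqrt m$, then $U_{(r)}$ and $U_{(J)}$ both lie in that interval, and the mean value theorem gives $|S-cW|\le\varepsilon|W|$.
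- If $|W|>\delta\sqrt m$, we use $|S-cW|\le\sqrt m\,H$, which holds because $|W|\le\sqrt m$.

In either case,
$$|S-cW|\le\varepsilon|W|+\frac{HW^2}{\delta^2\sqrt m}.$$
By Hölder's inequality, $\|HW^2\|_2\le\|H\|_{10}\|W\|_{10}^2=O(1)$. Letting $m\to\infty$ and then $\varepsilon\to0$ gives $\|S-cW\|_2\to0$. With (A.2), this yields
$$\|S-cZ\|_2\to0. \tag{A.5}$$

By (A.1), $cZ$ converges in law to $\mathcal N(0,\sigma^2)$ and has bounded tenth moment, so its first two moments converge as well. By (A.5), the same holds for $S$ under $\mathbb P_n$:
$$S\xrightarrow{d}\mathcal N(0,\sigma^2),\qquad \mathbb E_nS\to0,\qquad \mathbb E_nS^2\to\sigma^2 .$$
Hence $\mathrm{Var}_n(S)\to\sigma^2$, and Slutsky's theorem gives $\mathbb P_n(T_m^{(boot)}\le t)\to\Phi(t)$. The convergence is uniform in $t$ because $\Phi$ is continuous. The unconditional CLT follows by bounded convergence. ∎

### A.1 Proof of Lemma 2

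The case $i=j$ is trivial, so by symmetry assume $a=j-i\ge1$. Put $N=n+1$ and $b=a/N$. The $N$ spacings of a uniform sample are exchangeable (see David and Nagaraja, 2003). So $Y=U_{(j)}-U_{(i)}$ has the law of $U_{(a)}$, with beta density
$$g(y)\propto y^{a-1}(1-y)^{N-a-1},\qquad 0<y<1.$$
The function $y(1-y)g(y)$ vanishes at $0$ and $1$ and has derivative $-N(y-b)g(y)$. Let $M=\mathbb E(Y-b)^{10}$. Integration by parts and Hölder's inequality give
$$NM=9\,\mathbb E\bigl[Y(1-Y)(Y-b)^8\bigr]\le9\,(\mathbb EY^5)^{1/5}M^{4/5}.$$
Since $\mathbb EY^5=\prod_{l=0}^4\frac{a+l}{N+l}\le5!\,(a/N)^5$, we obtain
$$M\le 9^5\,5!\,\frac{a^5}{N^{10}}\le5^{10}\frac{a^5}{N^{10}}.\qquad ∎$$

## B Proof of Proposition 1

First fix $m$, and let $Y$ be the $k$-th smallest of $X_1,\dots,X_m$. For $x>0$, we have $|Y|>x$ whenever all $m$ observations exceed $x$ or all lie below $-x$. Thus
$$\bigl(\tfrac12\mathbb P(|X_1|>x)\bigr)^m\le\mathbb P(|Y|>x)\le x^{-2}\,\mathbb EY^2 .$$
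A finite $\mathbb EY^2$ would force $\mathbb E|X_1|^{1/m}<\infty$. So $\mathbb EY^2=\infty$, and hence $\mathbb E(Y-Y')^2=\infty$ for an independent copy $Y'$.

Let $h(u)=\mathbb P(\mathrm{Binomial}(m,u)\ge k)$. The distribution function of $Y$ is $h\circ F$, and the conditional distribution function of $\hat\mu_m^{(boot)}$ is $h\circ\bar F$. By the Glivenko–Cantelli theorem, the second converges to the first almost surely as $n\to\infty$. Twice a variance is the mean squared difference of two independent copies. So, almost surely, for every $K>0$,
$$\liminf_{n\to\infty}\,2\,\mathrm{Var}_n\bigl(\hat\mu_m^{(boot)}\bigr)\ge\mathbb E\min\{(Y-Y')^2,K\}.$$
Letting $K\to\infty$ shows that, for each fixed $m$, $\hat\sigma_m^{(boot)}\to\infty$ almost surely as $n\to\infty$.

Now choose integers $N_1<N_2<\cdots$ with $N_m\ge m^2$ and
$$\mathbb P\bigl(\hat\sigma_m^{(boot)}<m\text{ for some }n\ge N_m\bigr)\le2^{-m}.$$
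Put $m_n=m$ for $N_m\le n<N_{m+1}$, and $m_n=1$ for $n<N_1$. By the Borel–Cantelli lemma, almost surely $\hat\sigma_{m_n}^{(boot)}\ge m_n$ for all large $n$. ∎

## C Proof of Corollaries

### C.1 Proof of Corollary 1

Theorem 1 gives $\hat\sigma_{\hat m_n}^{(boot)}\to\sigma$ almost surely. The binomial argument of Step I, applied to $U_1,\dots,U_n$, gives $\sqrt n(U_{(r)}-p)\xrightarrow{d}\mathcal N(0,p(1-p))$. The delta method yields $\sqrt n(\hat\mu_n-\mu)\xrightarrow{d}\mathcal N(0,\sigma^2)$, and Slutsky's theorem finishes the proof. ∎

### C.2 Proof of Corollary 2

The moment condition entered Appendix A only in passing from (A.3) to (A.4). Put $L_i=\log(1+|X_i|)$. By the strong law, almost surely and throughout the stated range,
$$\max_{i\le n}L_i\le\Bigl(\sum_{i\le n}L_i^\gamma\Bigr)^{1/\gamma}=O(n^{1/\gamma})=O(m).$$
So $sL_i\le K$ for all $i\le n$, where $s=10/(\theta m)$ and the finite random constant $K$ does not depend on $m$ or $n$. Since $e^x\le1+e^Kx$ on $[0,K]$, the right side of (A.3) is at most
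$$\Bigl(1+\frac{e^Ks}{n}\sum_{i\le n}L_i\Bigr)^m\le\exp\Bigl(\frac{10\,e^K}{\theta n}\sum_{i\le n}L_i\Bigr).$$
This is almost surely bounded because $\mathbb EL_1<\infty$. Hence (A.4) holds in the stated range, and Step IV applies. ∎
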